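\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Heav}{\mathcal{H}}
\DeclareMathOperator{\WF}{WF}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\singsupp}{sing\,supp}

\title{An Elementary Proof of the Microlocal Canonical Relation for the ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Andrade-Loarca, Kutyniok, \"Oktem and
Petersen that describes the wavefront set of the rectified linear unit (ReLU) of
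a planar distribution. The proof works directly from the definition of the
wavefront set. An integration by parts along level curves shows that a regular
zero can create only the two normal directions, and the presence of a kink shows
that it creates both. We need neither the implicit function theorem, nor the
wavefront set of an indicator function, nor the formula for the wavefront set of
a product. The argument also closes a gap in the original proof.
\end{abstract}

\par\medskip\noindent
\textbf{Keywords:} Microlocal analysis, wavefront set, rectified linear unit,
deep learning, tomography.
\par\smallskip\noindent
\textbf{Mathematics Subject Classification:} 35A18, 46F10, 68T07.

\section{Introduction}\label{sec:intro}

Much of the information in a tomographic image is carried by its edges. Their
positions and orientations are recorded by the \emph{wavefront set}, and a rule
that tells how an operator changes this set is called a \emph{canonical
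relation}. For the Radon transform and for differential operators such rules are
classical. A reconstruction method built from neural networks also contains
non-linear steps, most often the \emph{rectified linear unit}
$s\mapsto s_+\coloneqq\max\{s,0\}$, which can erase edges as well as create them.

Andrade-Loarca, Kutyniok, \"Oktem and Petersen \cite{AKOP} track the wavefront
set through a continuum version of the Learned Primal-Dual network \cite{AO},
and use the outcome as a prior in limited-angle tomography. Their key theorem
\cite[Subsection~4.3.4]{AKOP} treats the ReLU of a distribution $f$. Away from a
region where $f$ is damped, it says that singularities survive where $f$ is
positive, disappear outside the positive support, and arise in the directions
$\pm\nabla f$ at regular zeros of $f$.

\subsection{Main contributions}

We prove this theorem in full, with the same sets and the same damping, as
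Theorem~\ref{thm:main}. The proof rests on two observations.
\begin{enumerate}
\item[(a)] Near each point at which there is something to prove, the ReLU of $f$
is a smooth multiple of $f$, of $0$, or of the continuous function $f_+$. The
singularities of the Heaviside function of $f$ therefore never have to be
computed, and the damped and undamped regions can be treated together.
\item[(b)] For smooth $f$, the vector field $f_+\nabla f$ is the gradient of the
$C^1$ function $f_+^2/2$. Equality of mixed partial derivatives then gives an
exact identity, each use of which gains one power of the frequency in every
direction not parallel to $\nabla f$. Two antipodal directions remain, and a real
function with a kink must be singular in both.
\end{enumerate}
The only microlocal input consists of the first properties of the wavefront set
collected in Lemma~\ref{lem:basic}, and we prove those as well.

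\subsection{Outline of the paper}

Section~\ref{sec:background} is background and defines the wavefront set and the
ReLU of a distribution. Section~\ref{sec:main} contains the proof, first for a
regular zero of a smooth function (Subsection~\ref{subsec:kink}) and then in
general (Subsection~\ref{subsec:theorem}). Appendix~\ref{app} proves
Lemma~\ref{lem:basic} and recalls why the ReLU of a distribution exists.

\subsection{Related work}

\subsubsection{The approach through the product theorem}

The definition of the ReLU, the statement of the theorem, and the partition of
the domain on which it is based are all due to \cite{AKOP}; see also the
dissertation \cite{Thesis} for the wider programme. The proof in \cite{AKOP}
first studies the wavefront set of the Heaviside function $\Heav(f)$. This uses
the implicit function theorem and the wavefront set of the indicator of a smooth
domain \cite[Proposition~20]{BDH}. It then passes to $\Heav(f)f$ by the product
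theorem \cite[Theorem~13]{BDH}, separately inside and outside the damped region.
That last step needs more than the product theorem provides, as we explain in
Remark~\ref{rem:gap}. We are not aware of a different proof in the literature.

\subsubsection{Approaches through general microlocal theory}

The wavefront set of $g_+$ at a regular zero of a smooth function $g$
(Proposition~\ref{prop:kink}) is not new, since $g_+$ is a basic example of a
conormal distribution. It can be found by straightening the zero set and invoking
the coordinate invariance of the wavefront set \cite[Theorem~8.2.4]{Hor}. The
upper bound also follows by applying microlocal elliptic regularity
\cite[Theorem~8.3.1]{Hor} to a vector field tangent to the level curves. Both
routes leave the Fourier estimate to a general theorem.

We borrow the tangent vector field from the second route, and repeated
integration by parts from the method of non-stationary phase
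\cite[Section~7.7]{Hor}. These ideas are classical. Our contribution is the
reduction (a), together with the remark that by (b) the whole estimate takes a
few lines, with no change of variables, parametrix or remainder term.

\section{Wavefront sets and the ReLU of a distribution}\label{sec:background}

Throughout, $\Omega\subset\R^2$ is open. Closures, interiors and boundaries of
its subsets are taken relative to $\Omega$. We work in the space
$\mathcal{D}'(\Omega)$ of all distributions, which covers the tempered
distributions considered in \cite{AKOP}, and we write
$\widehat h(\xi)=\int h(y)e^{-i\xi\cdot y}\,dy$.

\subsection{Basic properties of the wavefront set}

\begin{definition}[Wavefront set]\label{def:wf}
Let $w\in\mathcal{D}'(\Omega)$. A pair $(x,\lambda)\in\Omega\times\Sph$ is
\emph{regular} for $w$ if there are a cut-off $\psi\in C_c^\infty(\Omega)$ with
$\psi(x)\neq0$ and an open cone $\Gamma\ni\lambda$ such that, for every
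$N\in\mathbb{N}$,
\begin{equation}\label{eq:decay}
  \widehat{\psi w}(\xi)=O(|\xi|^{-N})
  \quad\text{as $|\xi|\to\infty$ in $\Gamma$.}
\end{equation}
The pairs that are not regular form the \emph{wavefront set} $\WF(w)$.
\end{definition}

For $W\subset\Omega\times\Sph$, we call
$W_x\coloneqq\{\lambda:(x,\lambda)\in W\}$ the \emph{slice} of $W$ at $x$. The
following standard facts are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
Let $w\in\mathcal{D}'(\Omega)$, $a\in C^\infty(\Omega)$ and $x\in\Omega$.
\begin{enumerate}
\item[(i)] The slice $\WF(w)_x$ depends only on $w$ near $x$. Moreover,
$\WF(aw)_x\subset\WF(w)_x$, with equality if $a(x)\neq0$.
\item[(ii)] If $\WF(w)_x=\emptyset$, then $w$ is a $C^1$ function near $x$.
\item[(iii)] If $w$ is real, then $\WF(w)_x=-\WF(w)_x$.
\end{enumerate}
\end{lemma}

\subsection{Applying the ReLU to a distribution}

We recall the construction of \cite[Subsection~4.2.2]{AKOP}. As always for the
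ReLU, the input $f\in\mathcal{D}'(\Omega)$ is real. Call an open set
$U\subset\Omega$ \emph{positive} if $f(\varphi)>0$ for every non-zero
$\varphi\in C_c^\infty(U)$ with $\varphi\geq0$. The \emph{positive support}
$\supp_+(f)$ is the closure of the union of all positive sets, and the
\emph{Heaviside function} of $f$ is $\Heav(f)\coloneqq\one_{\supp_+(f)}$.

\begin{definition}[ReLU of a distribution, \cite{AKOP}]\label{def:relu}
Let $\kappa>0$, and let $\phi_\kappa\in C_c^\infty(B_\kappa(0))$ be non-negative
with integral $1$. Let $Z_f$ be the set of $x\in\Omega$ such that $f$ is not an
$L^2$ function on any neighbourhood of $x$ and
$\WF(\Heav(f))_x\cap(-\WF(f)_x)\neq\emptyset$. Put
$X_f^r\coloneqq Z_f+B_r(0)$ for $r>0$, and define
\begin{equation}\label{eq:relu}
  \ReLU_{\kappa,\phi_\kappa}(f)\coloneqq\Heav(f)\cdot\bigl((1-\theta_\kappa)f\bigr),
  \quad\text{where }\theta_\kappa\coloneqq\one_{X_f^\kappa}*\phi_\kappa .
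\end{equation}
\end{definition}

The damping factor $1-\theta_\kappa$ is smooth and equals $1$ outside
$X_f^{2\kappa}$. Its purpose is to make the product of distributions in
\eqref{eq:relu} exist, see Remark~\ref{rem:exists}. All we use about this
product is that, on an open set where one factor is smooth, it is the ordinary
multiplication by a smooth function.

\section{Microlocal analysis of the ReLU}\label{sec:main}

We begin with the only situation that calls for a Fourier estimate.

\subsection{The wavefront set of \texorpdfstring{$g_+$}{g+} at a regular zero}
\label{subsec:kink}

\begin{proposition}\label{prop:kink}
Let $g$ be a smooth real function on an open set $U\subset\R^2$, and let
$x\in U$ satisfy $g(x)=0$ and $\nabla g(x)\neq0$. Then
\[
  \WF(g_+)_x=\{\nu,-\nu\},
  \quad\text{where }\nu\coloneqq\nabla g(x)/|\nabla g(x)|.
\]
\end{proposition}

\begin{proof}
Put $v\coloneqq(\partial_2g,-\partial_1g)$. The function $G\coloneqq g_+^2/2$ is
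$C^1$, with $\nabla G=g_+\nabla g$. Hence, for every $b\in C_c^\infty(U)$,
\begin{equation}\label{eq:key}
  \int g_+\,v\cdot\nabla b
  =\int(\partial_2G\,\partial_1b-\partial_1G\,\partial_2b)
  =\int G\,(\partial_1\partial_2b-\partial_2\partial_1b)=0 .
\end{equation}

Let $\lambda\in\Sph\setminus\{\pm\nu\}$, so that $v(x)\cdot\lambda\neq0$. Choose
compact neighbourhoods $K\subset U$ of $x$ and $\Lambda\subset\Sph$ of $\lambda$
such that $v(y)\cdot\omega\neq0$ for all $(y,\omega)\in K\times\Lambda$. For
$\omega\in\Lambda$, the operator
\[
  L_\omega\psi\coloneqq v\cdot\nabla\Bigl(\frac{\psi}{v\cdot\omega}\Bigr)
\]
maps $C_c^\infty(K^\circ)$ to itself. For $\psi\in C_c^\infty(K^\circ)$ and
$t>0$, the function $b=e^{-it\omega\cdot y}\,\psi/(v\cdot\omega)$ satisfies
$v\cdot\nabla b=e^{-it\omega\cdot y}(L_\omega\psi-it\psi)$, so \eqref{eq:key}
reads
\[
  it\int g_+\,\psi\,e^{-it\omega\cdot y}\,dy
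  =\int g_+\,(L_\omega\psi)\,e^{-it\omega\cdot y}\,dy .
\]
Fix $\psi$ with $\psi(x)=1$ and apply this identity $N$ times to get
\[
  \bigl|\widehat{\psi g_+}(t\omega)\bigr|
  \leq t^{-N}\int_K g_+\,|L_\omega^N\psi|\,dy .
\]
The integrand is continuous in $(y,\omega)$, hence bounded on the compact set
$K\times\Lambda$. Thus $(x,\lambda)$ is regular, and
$\WF(g_+)_x\subset\{\nu,-\nu\}$.

Conversely, $g_+(x+s\nu)=|\nabla g(x)|\,s_++o(s)$ as $s\to0$, so the continuous
function $g_+$ is not differentiable at $x$. By Lemma~\ref{lem:basic}(ii) the
slice contains one of $\pm\nu$, and by Lemma~\ref{lem:basic}(iii) it contains
both.
\end{proof}

\subsection{The wavefront set of \texorpdfstring{$\ReLU(f)$}{ReLU(f)}}
\label{subsec:theorem}

Following \cite{AKOP}, we split the boundary of the positive support into its
regular, critical and singular parts:
\begin{align*}
  R_f&\coloneqq\{x\in\partial\supp_+(f)\setminus\singsupp(f):\nabla f(x)\neq0\},\\
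  C_f&\coloneqq\{x\in\partial\supp_+(f)\setminus\singsupp(f):\nabla f(x)=0\},\\
  S_f&\coloneqq\partial\supp_+(f)\cap\singsupp(f).
\end{align*}

\begin{theorem}[{\cite[Subsection~4.3.4]{AKOP}}]\label{thm:main}
Let $f\in\mathcal{D}'(\Omega)$ be real, let
$u\coloneqq\ReLU_{\kappa,\phi_\kappa}(f)$, and set
\begin{align*}
  \mathcal{A}_f&\coloneqq\WF(f)\cap\bigl(\supp_+(f)^\circ\times\Sph\bigr),\\
  \mathcal{R}_f&\coloneqq
    \bigl\{\bigl(x,\pm\nabla f(x)/|\nabla f(x)|\bigr):x\in R_f\bigr\},\\
  \mathcal{CS}_f&\coloneqq\WF(u)\cap\bigl((C_f\cup S_f)\times\Sph\bigr).
\end{align*}
Then
\begin{align}
  \WF(u)\cap(X_f^{3\kappa}\times\Sph)^c
  &=(\mathcal{A}_f\cup\mathcal{R}_f\cup\mathcal{CS}_f)
    \cap(X_f^{3\kappa}\times\Sph)^c,\label{eq:outside}\\
  \WF(u)\cap(X_f^{3\kappa}\times\Sph)
  &\subset(\mathcal{A}_f\cup\mathcal{R}_f\cup\mathcal{CS}_f)
    \cap(X_f^{3\kappa}\times\Sph).\label{eq:inside}
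\end{align}
In particular,
\begin{equation}\label{eq:bound}
  \WF(u)\subset\mathcal{A}_f\cup\mathcal{R}_f
  \cup\bigl((C_f\cup S_f)\times\Sph\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $P\coloneqq\supp_+(f)$, $a\coloneqq1-\theta_\kappa$ and
$W\coloneqq\mathcal{A}_f\cup\mathcal{R}_f\cup\mathcal{CS}_f$. Since $a=1$
outside $X_f^{3\kappa}$, all three assertions follow once we show that, for
every $x\in\Omega$,
\begin{equation}\label{eq:slice}
  \WF(u)_x\subset W_x,\quad\text{with equality if }a(x)\neq0 .
\end{equation}
For $x\in C_f\cup S_f$, this holds by the definition of $\mathcal{CS}_f$. For
every other $x$, we find a distribution $w$ near $x$ with $u=aw$ and
$\WF(w)_x=W_x$. Lemma~\ref{lem:basic}(i) then gives \eqref{eq:slice}.
\begin{itemize}
\item If $x\in P^\circ$, then $\one_P=1$ near $x$, and we take $w=f$.
\item If $x\notin P$, then $\one_P=0$ near $x$, and we take $w=0$.
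\item If $x\in R_f$, let $U$ be an open neighbourhood of $x$ on which $f$ is
smooth. The open set $\{y\in U:f(y)>0\}$ is positive, so it lies in $P^\circ$.
The open set $\{y\in U:f(y)<0\}$ meets no positive set, so it is disjoint from
$P$. Hence $\one_Pf=f_+$ on $U$, and $f(x)=0$ because $x\in P\setminus P^\circ$.
We take $w=f_+$ and apply Proposition~\ref{prop:kink}. \qedhere
\end{itemize}
\end{proof}

\begin{remark}
By \eqref{eq:slice}, the equality \eqref{eq:outside} extends to every point at
which the damping factor is non-zero. Over $C_f\cup S_f$ the theorem gives no
information on directions, here as in \cite{AKOP}, because $\mathcal{CS}_f$ is
defined through $\WF(u)$.
\end{remark}

\begin{remark}\label{rem:gap}
To show that the directions in $\mathcal{R}_f$ really are singular, the proof in
\cite{AKOP} uses \cite[Theorem~13]{BDH} as an equality. That theorem gives only
an upper bound for the wavefront set of a product, and equality can fail even for
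$\Heav(f)f$. Indeed, let $f(y)=e^{-1/y_1}$ for $y_1>0$ and $f(y)=0$ otherwise.
Then $\Heav(f)$ jumps along the line $\{y_1=0\}\subset\supp f$, so equality would
make $\Heav(f)f$ singular there. However, $\Heav(f)f=f$ is smooth. It is
therefore not enough to know that $x\in\supp f$. The last paragraph of the proof
of Proposition~\ref{prop:kink} supplies the missing step.
\end{remark}

\appendix

\section{Elementary facts from distribution theory}\label{app}

The following argument is the usual one, see \cite[Lemma~8.1.1]{Hor}.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $(x,\lambda)$ be regular, with $\psi$ and $\Gamma$ as in
Definition~\ref{def:wf}. Choose an open cone $\Gamma'\ni\lambda$ and $c\in(0,1)$
such that $\xi-\eta\in\Gamma$ whenever $\xi\in\Gamma'$ and $|\eta|\leq c|\xi|$.
For every $b\in C_c^\infty(\R^2)$, we claim that
\begin{equation}\label{eq:conv}
  \widehat{b\psi w}(\xi)
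  =(2\pi)^{-2}\int\widehat b(\eta)\,\widehat{\psi w}(\xi-\eta)\,d\eta
  =O(|\xi|^{-N})\quad\text{in }\Gamma'.
\end{equation}
On $|\eta|\leq c|\xi|$ we have $|\xi-\eta|\geq(1-c)|\xi|$, and \eqref{eq:decay}
applies. On $|\eta|>c|\xi|$ we have
$|\widehat{\psi w}(\xi-\eta)|\leq C(1+|\eta|)^M$ for some $C$ and $M$, since the
Fourier transform of a compactly supported distribution grows at most
polynomially. There the rapid decay of $\widehat b$ gives the bound.

(i) Taking $b$ with $b(x)=1$ and small support shows that the cut-off can be
supported in any neighbourhood of $x$, which is the first assertion. Taking $b=a$
near $\supp\psi$ gives the inclusion. If $a(x)\neq0$ and $\psi$ is a cut-off for
$aw$, then $a\psi$ is one for $w$, which gives equality.

(ii) Cover $\Sph$ by finitely many cones $\Gamma'$, and let $\chi$ be the product
of the corresponding cut-offs. By \eqref{eq:conv},
$\widehat{\chi w}(\xi)=O(|\xi|^{-4})$ in all directions. Fourier inversion gives
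$\chi w\in C^1$, and $\chi(x)\neq0$.

(iii) For real $w$, the value $\widehat{\bar\psi w}(-\xi)$ is the complex
conjugate of $\widehat{\psi w}(\xi)$.
\end{proof}

\begin{remark}
The definition in \cite[Subsection~3.3]{AKOP}, read literally, lets $\psi$ and
$\Gamma$ depend on $N$. The proof above treats one value of $N$ at a time. Hence
Lemma~\ref{lem:basic} and the proofs in Section~\ref{sec:main} are valid under
that convention too.
\end{remark}

\begin{remark}[Existence of the product]\label{rem:exists}
For completeness, we recall the argument of \cite{AKOP} that \eqref{eq:relu} is
meaningful. The product of two distributions $w_1,w_2$ is defined locally by
\[
  \widehat{\psi^2w_1w_2}=(2\pi)^{-2}\,\widehat{\psi w_1}*\widehat{\psi w_2},
\]
where $\psi$ is a cut-off equal to $1$ near the point in question and the
convolution converges absolutely \cite[Definition~2]{BDH}. It is the ordinary
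product if one factor is smooth or both are locally $L^2$. It also exists under
H\"ormander's condition that no $(x,\lambda)\in\WF(w_1)$ has
$(x,-\lambda)\in\WF(w_2)$; see \cite[Theorem~13 and the remarks after it]{BDH}.

Near a point of $Z_f$, the second factor in \eqref{eq:relu} vanishes, because
$\supp\phi_\kappa$ is a compact subset of $B_\kappa(0)$. Near any other point,
either $f$ is $L^2$, or $\Heav(f)$ and $f$ satisfy H\"ormander's condition, since
wavefront sets are closed and $\Sph$ is compact. Both properties survive
multiplication of $f$ by $1-\theta_\kappa$. Thus \eqref{eq:relu} defines an
element of $\mathcal{D}'(\Omega)$.
\end{remark}

\end{document}
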